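\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hol}{\mathscr{H}}

\title{Exact Risk Orders of the Maximum Bernstein Likelihood Estimate\\
for Densities That May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimate in the Bernstein polynomial model of degree $m$
is studied without any lower bound on the underlying density. For H\"older
smoothness $\gamma>0$, $1\le p\le2$ and $m\le n^{2-\eta}$, its maximal $L_p$
risk is shown to be of exact order
$(m\log n)^{1/4}n^{-1/2}+m^{-\min(\gamma,\,2+1/p)/2}$.
With the best degree, the maximal mean integrated squared error is therefore of
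order $(\sqrt{\log n}/n)^{2\gamma/(2\gamma+1)}$ for $\gamma\le5/2$, and of order
$n^{-5/6}(\log n)^{5/12}$ for all larger $\gamma$. The saturation is caused by
interior zeros. For densities that are positive, or flat at their zeros, the
first rate is attained at every smoothness. Exact orders are also found for
individual densities with zeros of finite order. A data-driven degree attains
all these squared error rates.

\medskip
\textbf{Keywords:} Bernstein polynomials; Beta mixture; Density estimation;
Maximum likelihood; Model selection; Saturation; Vanishing density.

{\em AMS subject classifications.} Primary 62G07, 62G20; secondary 41A29.
\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent draws from an unknown density $f$ on
$[0,1]$. The likelihood is unbounded over all densities, so it has to be
maximized over a smaller family. A convenient one consists of the mixtures of
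the beta$(i+1,m-i+1)$ densities, $0\le i\le m$. Vitale (1975) used these
mixtures to smooth the empirical distribution and Petrone (1999) used them to
build a prior. Posterior rates were obtained by Ghosal (2001), and were improved
for other families of beta mixtures by Kruijer and van der Vaart (2008) and
Rousseau (2010).

Guan (2014) estimated the mixture proportions by maximum likelihood. His
Theorem 4.1 rests on the approximation theorem of Lorentz (1963). It assumes
that $f\ge\delta>0$, that $f^{(2k)}$ is H\"older continuous, and that $m$ lies
between the orders $n^{1/(2k+1)}$ and $n^{1/(2k)}$. It bounds the mean
integrated squared error (MISE) by $\mathcal O(\kappa_{mn}/n+m^{-2k})$, where
$\kappa_{mn}\le m$ counts certain estimated coefficients. Without further
hypotheses on $\kappa_{mn}$, the resulting rate is $n^{-2k/(2k+1)}$. The minimax
rate at smoothness $\gamma$ is $n^{-2\gamma/(2\gamma+1)}$ (see Tsybakov, 2009),
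so about half of the smoothness is unused. A bound of order $(\log n)^2/n$ is
stated in Guan (2015), but it cannot hold; see Remark~\ref{rem:guan}. In a
two-sample model, Guan (2021) allows a factor $t^a(1-t)^b$ in the density. We
know of no sharp risk bound for this estimate when $f$ may vanish inside the
interval.

This paper removes the positivity assumption, allows every smoothness
$\gamma>0$ and all degrees up to $n^{2-\eta}$, and gives upper and lower bounds
that agree up to constants in each $L_p$, $1\le p\le2$. The term $\kappa_{mn}/n$
is replaced by $\sqrt{m\log n}/n$. Zeros leave the minimax exponent intact up to
smoothness $2+1/p$. Beyond that value the maximal risk stops improving.

The usual route through the Hellinger distance cannot give this result. At an
interior double zero, the squared Hellinger distance from $f$ to the model is at
least of order $m^{-3/2}$, whereas the zero contributes only $m^{-5/2}$ to the
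MISE. We instead perturb the estimated coefficients with a weight adapted to
$f$. The closest method is that of Han, Mart\'{\i}nez Le\'on and Qian (2026).
They use local perturbations of the mixing distribution to prove local Hellinger
bounds, up to powers of $\log n$, in correctly specified Gaussian and Poisson
mixtures. Like them, we must compare weighting the coefficients with weighting
the density, by an inequality in the spirit of Jiang and Zhang (2009, Lemma 1).
Here the model is misspecified, the weight has to follow an arbitrary set of
zeros, and no logarithm may be lost.

Section~\ref{sec:method} describes the estimate and a measure of the effect of
zeros. Section~\ref{sec:select} treats the choice of the degree. The main
theorems are in Section~\ref{sec:main}, and Section~\ref{sec:ex} applies them to
two kinds of densities. All proofs are collected in the Appendix.

\section{Methodology}\label{sec:method}

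\subsection{The Model and Its Likelihood}

Let $b_i(t)=\binom mi t^i(1-t)^{m-i}$ and $\beta_{mi}=(m+1)b_i$. For
$\zeta\in\mathbb R^{m+1}$ put $\B\zeta=\sum_{i=0}^m\zeta_ib_i$. When $\B$ is
applied to a function, the function is identified with its values at the points
$i/m$. The model $\mathscr D_m$ is the convex hull of
$\beta_{m0},\ldots,\beta_{mm}$. Let $P_n$ be the empirical measure. The maximum
Bernstein likelihood estimate $\hat f_m=\B\hat a$ is any measurable maximizer of
$P_n\log g$ over $g\in\mathscr D_m$. It satisfies the usual gradient conditions
for mixtures (Lindsay, 1983):
\begin{equation}\label{kkt}
\lambda_i:=\int_0^1 b_i-P_n(b_i/\hat f_m)\ge0,\qquad \hat a_i\lambda_i=0,
\qquad i=0,\ldots,m.
\end{equation}
The inequality comes from differentiating in the direction
$\beta_{mi}-\hat f_m$. The equality follows because $\hat a_i\ge0$ and
$\sum_i\hat a_i\lambda_i=0$. We measure the risk by
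\[
R_p(f,m)=\big(\E\|\hat f_m-f\|_p^2\big)^{1/2},
\]
so that $R_2^2$ is the MISE.

\subsection{Measuring the Effect of Zeros}

Write $\gamma=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. Let
$\Hol(\gamma,L)$ be the set of densities on $[0,1]$ with
\[
\max_{0\le j\le r}\|f^{(j)}\|_\infty\le L,\qquad
|f^{(r)}(s)-f^{(r)}(t)|\le L|s-t|^\alpha .
\]
The resolution of the model at $t$ is
$\Delta(t)=\max\{1/m,\sqrt{t(1-t)/m}\}\le m^{-1/2}$. For $N\ge1$ define
\begin{equation}\label{Z}
\omega=\Delta^\gamma+\sum_{j=1}^r\Delta^j|f^{(j)}|,\qquad
Z_p=Z_p(f;m,\gamma,N)=\Big\|\frac{\omega^N}{(f+\omega)^{N-1}}\Big\|_p .
\end{equation}
The function $\omega$ controls the change of $f$ over a distance $\Delta$. For
large $N$, the main contribution to $Z_p$ comes from the points where $f$ is not
much larger than this change.

\section{Model Selection}\label{sec:select}

The best degree depends on both the smoothness and the zeros of $f$. It can be
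chosen by the hold-out form of least squares cross-validation (Rudemo, 1982).
Let $\mathcal M$ be the set of powers of two in $[1,n^2]$. Compute the estimates
$\tilde f_m$, $m\in\mathcal M$, by maximum likelihood from the first
$\lceil n/2\rceil$ observations. Let $P'$ be the empirical measure of the other
observations, and let $\hat m$ minimize $\|\tilde f_m\|_2^2-2P'\tilde f_m$. The
following inequality is of a standard type (compare Rigollet and Tsybakov,
2007).

\begin{theorem}\label{thm:cv}
For every bounded density $f$ and every $n\ge2$,
\[
\big(\E\|\tilde f_{\hat m}-f\|_2^2\big)^{1/2}\le
\min_{m\in\mathcal M}\big(\E\|\tilde f_m-f\|_2^2\big)^{1/2}
+2\big(\|f\|_\infty|\mathcal M|/\lfloor n/2\rfloor\big)^{1/2}.
\]
\end{theorem}

Here $|\mathcal M|=\mathcal O(\log n)$, and the bounds below keep their order
when $m$ or $n$ changes by a factor of two. Thus $\tilde f_{\hat m}$ attains
every optimized MISE rate in this paper without knowledge of $\gamma$, $L$ or
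the zeros.

\section{Asymptotic Results}\label{sec:main}

From now on $\eta\in(0,1)$ is fixed and arbitrarily small, and
\[
1\le p\le2,\qquad 1\le m\le n^{2-\eta},\qquad v=(m\log n)^{1/4}n^{-1/2}.
\]
All bounds hold for $n\ge n_0$. Neither $n_0$ nor the constants depend on $m$.
The sign $\asymp$ means that the ratio of the two sides lies between positive
constants.

\begin{theorem}\label{thm:each}
Let $f\in\Hol(\gamma,L)$, $N\ge1$ and $K>0$. With $C$, $c>0$ and $n_0$ depending
only on $\gamma,L,N,K,p,\eta$, the following hold.
\begin{itemize}
\item[(i)] $R_p(f,m)\le C(v+m^{-\gamma/2}+Z_p)$.
\item[(ii)] If $m^{-\gamma/2}+Z_2\le Kv^{5/6}$, then
$R_p(f,m)\ge\E\|\hat f_m-f\|_1\ge cv$.
\end{itemize}
\end{theorem}

Over the whole H\"older class we obtain matching bounds.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $\gamma_p=\min(\gamma,2+1/p)$. There is $L_0(\gamma)$ such
that for $L\ge L_0(\gamma)$,
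\[
\sup_{f\in\Hol(\gamma,L)}R_p(f,m)\asymp
\frac{(m\log n)^{1/4}}{\sqrt n}+m^{-\gamma_p/2}.
\]
The upper bound holds for every $L$. The constants and $n_0$ depend only on
$\gamma,L,p,\eta$.
\end{theorem}

\begin{remark}\rm
The two terms balance at $m\asymp(n/\sqrt{\log n})^{2/(2\gamma_p+1)}$, which is
an allowed degree when $\eta$ is small. In particular,
\[
\min_{m\le n^{2-\eta}}\ \sup_{f\in\Hol(\gamma,L)}\mathrm{MISE}(\hat f_m)\asymp
\begin{cases}
n^{-2\gamma/(2\gamma+1)}(\log n)^{\gamma/(2\gamma+1)},&\gamma\le5/2,\\
n^{-5/6}(\log n)^{5/12},&\gamma\ge5/2.
\end{cases}
\]
Neither the logarithm nor the threshold $5/2$ can be improved for this estimate
on this class. In $L_1$ the threshold is $3$, and the saturated risk is
$n^{-3/7}(\log n)^{3/14}$.
\end{remark}

\begin{remark}\rm
For twice differentiable densities the MISE is of order at most
$n^{-4/5}(\log n)^{2/5}$, whatever their zeros, provided $f''$ is bounded. The
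corresponding rate in Guan (2014), with $k=1$ and $f\ge\delta$, is $n^{-2/3}$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Positive Densities and Flat Zeros}

There is no saturation under the flatness condition of Ray and Schmidt-Hieber
(2017),
\begin{equation}\label{flat}
|f^{(j)}|\le Kf^{1-j/\gamma},\qquad 1\le j\le r.
\end{equation}
It holds with $K=K(\gamma,L,\delta)$ if $f\in\Hol(\gamma,L)$ and $f\ge\delta>0$.
It therefore covers the class $\Lambda_{2k,\alpha}$ of Guan (2014), with
$\gamma=2k+\alpha$.

\begin{corollary}\label{cor:flat}
For every $\gamma>0$, uniformly over $f\in\Hol(\gamma,L)$ satisfying
\eqref{flat}, we have $R_p(f,m)\le C(v+m^{-\gamma/2})$. If $m^{-\gamma/2}\le v$,
then $R_p(f,m)\asymp v$ for each such $f$.
\end{corollary}

\begin{remark}\label{rem:guan}\rm
On $\Lambda_{2k,\alpha}$ this improves the MISE rate $n^{-2k/(2k+1)}$ to
$(\sqrt{\log n}/n)^{(4k+2\alpha)/(4k+2\alpha+1)}$. Remark 4 of Guan (2014)
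proposes to halve the smoothness assumption, but it applies Lorentz's theorem to
polynomials whose higher derivatives need not stay bounded as $m$ grows.

The lower bound bears on two nearly parametric rates in the literature. Let
$f\in C^{(2k)}[0,1]$ be positive. For $m\asymp n^{1/(2k)}$ the MISE has exact
order $n^{-1+1/(4k)}\sqrt{\log n}$. Hence the rate $\log n/n$, stated
conditionally for this degree in Remark 2 of Guan (2014), never occurs. For
$m\asymp n^{1/k}$ the exact order is $n^{-1+1/(2k)}\sqrt{\log n}$, which
contradicts the bound $C(\log n)^2/n$ in Theorem 5 of Guan (2015).
\end{remark}

\subsection{Interior Zeros of Finite Order}

For a fixed smooth density, the zero of lowest order determines the risk.

\begin{corollary}\label{cor:zero}
Let the density $f\in C^\infty[0,1]$ have a finite nonempty set of zeros, all in
$(0,1)$ and all of finite order. Let $\ell$ be the smallest order. Then, with
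constants depending on $f$,
\[
R_p(f,m)\asymp v+m^{-(\ell+1/p)/2}.
\]
\end{corollary}

The best MISE is thus of order $(\sqrt{\log n}/n)^{(2\ell+1)/(2\ell+2)}$. The
saturated rate $n^{-5/6}(\log n)^{5/12}$ already occurs at the single density
$12(t-1/2)^2$.

\section{Concluding Remarks}

Although the model has $m$ free parameters, the stochastic error in
Theorem~\ref{thm:each} is that of $\sqrt{m\log n}$ parameters. Zeros of the
density do not increase it. They do limit the accuracy of any polynomial with
nonnegative Bernstein coefficients, and the second term in
Theorem~\ref{thm:main} is a lower bound for every estimate with values in
$\mathscr D_m$. Maximum likelihood reaches this limit in $L_p$ although it does
not minimize an $L_p$ criterion.

We have not treated $p>2$, or the pointwise limit law that forms the other part
of Guan's theorem. The logarithm in the optimized rate is shown to be necessary
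on the full H\"older class and in Corollary~\ref{cor:zero}. We do not claim that
it is necessary for positive densities.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and
optimal regularity of roots of real functions. arXiv:1107.2694.
\item Ghosal, S. (2001). Convergence rates for density estimation with Bernstein
polynomials. {\em Ann. Statist.} 29, 1264--1280.
\item Gonska, H. H. and Zhou, X.-L. (1994). Approximation theorems for the
iterated Boolean sums of Bernstein operators. {\em J. Comput. Appl. Math.} 53,
21--31.
\item Guan, Z. (2014). Efficient and robust density estimation using Bernstein
type polynomials. arXiv:1404.7084.
\item Guan, Z. (2015). Bernstein polynomial model for grouped continuous data.
arXiv:1506.06330.
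\item Guan, Z. (2021). Maximum approximate Bernstein likelihood estimation of
densities in a two-sample semiparametric model. arXiv:2103.00648.
\item Han, Y., Mart\'{\i}nez Le\'on, U. and Qian, J. (2026). Local statistical
adaptation of the nonparametric maximum likelihood estimator in mixture models.
arXiv:2612.29396.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical
Bayes estimation of normal means. {\em Ann. Statist.} 37, 1647--1684.
\item Kruijer, W. and van der Vaart, A. (2008). Posterior convergence rates for
Dirichlet mixtures of beta densities. {\em J. Statist. Plann. Inference} 138,
1981--1992.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general
theory. {\em Ann. Statist.} 11, 86--94.
\item Lorentz, G. G. (1963). The degree of approximation by polynomials with
positive coefficients. {\em Math. Ann.} 151, 239--251.
\item Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by
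lower degree polynomials. {\em Aequationes Math.} 14, 451--455.
\item Petrone, S. (1999). Bayesian density estimation using Bernstein
polynomials. {\em Canad. J. Statist.} 27, 105--126.
\item Ray, K. and Schmidt-Hieber, J. (2017). A regularity class for the roots of
non-negative functions. arXiv:1510.09054.
\item Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of
density estimators. {\em Math. Methods Statist.} 16, 260--280.
\item Rousseau, J. (2010). Rates of convergence for the posterior distributions
of mixtures of betas and adaptive nonparametric estimation of the density.
{\em Ann. Statist.} 38, 146--180.
\item Rudemo, M. (1982). Empirical choice of histograms and kernel density
estimators. {\em Scand. J. Statist.} 9, 65--78.
\item Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}.
Springer.
\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum
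likelihood estimation for learning populations of parameters. {\em Proc. 36th
International Conference on Machine Learning}.
\item Vitale, R. A. (1975). A Bernstein polynomial approach to density function
estimation. In {\em Statistical Inference and Related Topics}, 87--99. Academic
Press.
\end{list}}

\appendix
\section{Appendix: Proofs}

Let $P$ be the law with density $f$, and write $\nu=P_n-P$ and
$\hat f=\hat f_m$. The positive constants $C$ and $c$ may change from line to
line. They depend only on the parameters of the statement being proved.

\subsection{Proof of Theorem \ref{thm:cv}}

Condition on the first part of the sample. Let $\chi$ be the norm of the
functional $P'-P$ on the span of the $\tilde f_m$ in $L_2[0,1]$. Expansion in an
orthonormal basis gives
$\E\chi^2\le\|f\|_\infty|\mathcal M|/\lfloor n/2\rfloor$. By the choice of
$\hat m$,
\[
\|\tilde f_{\hat m}-f\|_2^2-\|\tilde f_m-f\|_2^2
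\le2(P'-P)(\tilde f_{\hat m}-\tilde f_m)
\le2\chi\big(\|\tilde f_{\hat m}-f\|_2+\|\tilde f_m-f\|_2\big).
\]
Hence $\|\tilde f_{\hat m}-f\|_2\le\|\tilde f_m-f\|_2+2\chi$, and Minkowski's
inequality finishes the proof.

\subsection{Two Lemmas}

Put $d(t,s)=1+|s-t|/\Delta(t)$. Then
\begin{equation}\label{geom}
\Delta(s)\le\Delta(t)d(t,s)^{1/2},\qquad d(s,t)\le d(t,s)^2,\qquad
d(t,x)\le d(t,s)d(s,x).
\end{equation}
The first inequality follows from $\Delta(s)^2\le\Delta(t)^2+|s-t|/m$. It gives
$d(s,t)\le d(t,s)d(s,t)^{1/2}$ and
$d(t,x)\le d(t,s)+\{d(s,x)-1\}d(t,s)^{1/2}$, hence the other two.

Call a positive function $H$ {\em moderate} if $H(s)\le CH(t)d(t,s)^C$ for all
$s,t\in[0,1]$. The function may depend on $m,n,f$, but the constants must be
uniform. By \eqref{geom}, $\Delta$ is moderate, and so is $d$ in either
variable. Sums, minima, products and real powers of moderate functions are
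moderate.

The points $\sin^2\{\pi j/(2\lceil\sqrt m\,\rceil)\}$ divide $[0,1]$ into
{\em cells} $J$, with $|J|\asymp\Delta(t)$ for all $t\in J$. A moderate $H$ is
comparable on $J$ to its value $H_J$ at the midpoint. For a smooth $\phi$ we
write $|\phi|_q=\sum_{j=0}^q\Delta^j|\phi^{(j)}|$, which is a function of $t$.

In the next lemma, (d) is the degree reduction familiar from Newman and Rivlin
(1976). A bound like (e), with an additional polynomial factor, was used by
Vinayak et al.\ (2019).

\begin{lemma}\label{lem:basis}
Let $H$ be moderate, $\zeta\in\mathbb R^{m+1}$, and let $q,k\ge0$ be integers.
\begin{itemize}
\item[(a)] $\beta_{mi}(t)\le C\Delta(t)^{-1}e^{-d(t,i/m)/3}$, and
$\B H\asymp H$.
\item[(b)] If $\B|\zeta|\le H$, then $|\B\zeta|_q\le C_qH$.
\item[(c)] $\big|\sum_i\zeta_i\{(i/m-t)/\Delta(t)\}^qb_i(t)\big|
\le C_q|\B\zeta|_q(t)$.
\item[(d)] Some polynomial of degree at most $k$ is uniformly within
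$2me^{-k^2/(2m)}\|\zeta\|_\infty$ of $\B\zeta$.
\item[(e)] If $\B\zeta$ has degree at most $k\le m/2$, then
$\|\zeta\|_\infty\le Ce^{2k^2/m}\|\B\zeta\|_\infty$.
\end{itemize}
\end{lemma}

\noindent{\em Proof.}
(a) Let $x=i/m$ and $d=d(t,x)$. Stirling's formula and \eqref{geom} give
$b_i(x)\le C/\{m\Delta(x)\}\le Cd/\{m\Delta(t)\}$. For $y$ between $t$ and $x$
we have $y(1-y)\le m\Delta(t)^2d$. Therefore
\[
\log\frac{b_i(x)}{b_i(t)}=m\int_t^x\frac{x-y}{y(1-y)}\,dy
\ge\frac{(d-1)^2}{2d}\ge\frac d2-1,
\]
which proves the first claim. Since $m\Delta\ge1$, it follows that
$\sum_ib_i(t)d(t,i/m)^q\le C_q$. Thus $\B H\le CH$. By Jensen's inequality,
$\B H\ge1/\B(1/H)\ge cH$.

(b) Let $z$ be complex with $|z-t|\le\Delta(t)$. If $t\ge4/m$, then
$\operatorname{Re}z\ge t/2$ and $|z|-\operatorname{Re}z\le\Delta(t)^2/t\le1/m$.
Otherwise $|z|-\operatorname{Re}z\le2\Delta(t)\le4/m$. The same applies to
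$1-z$, so $\mu=|z|+|1-z|\le1+8/m$. The point $s=|z|/\mu\in[0,1]$ satisfies
$d(t,s)\le10$ and $|b_i(z)|=\mu^mb_i(s)$. Hence
$|\B\zeta(z)|\le e^8H(s)\le CH(t)$, and Cauchy's estimates apply.

(c) The operator $\mathcal L\phi(x)=(x-t)\phi(x)+x(1-x)\phi'(x)/m$ satisfies
$\mathcal Lb_i=(i/m-t)b_i$. The sum is therefore the value of
$\{\mathcal L/\Delta(t)\}^q\B\zeta$ at $x=t$. In the variable
$y=(x-t)/\Delta(t)$ we have $\mathcal L/\Delta(t)=y+\pi(y)\partial_y$, where
$\pi$ is a quadratic whose coefficients are bounded by one.

(d) With $t=\sin^2(\vartheta/2)$, the function $\B\zeta$ is a cosine polynomial
of degree at most $m$. On the line $\operatorname{Im}\vartheta=y$ we have
$|t|+|1-t|=\cosh y$, so $|\B\zeta|\le e^{my^2/2}\|\zeta\|_\infty$. Shifting the
contour to $y=j/m$ bounds the coefficient of $\cos j\vartheta$ by
$2e^{-j^2/(2m)}\|\zeta\|_\infty$. Discard the terms with $j>k$.

(e) Let $z=\B\zeta$ and assume $\|z\|_\infty=1$. We have $\zeta_0=z(0)$ and
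$\zeta_m=z(1)$. For $t=i/m\in(0,1)$ put $W=1-t+te^{\mathrm i\vartheta}$ and
$s=2\sqrt{t(1-t)}\,|\sin(\vartheta/2)|$, so that $|W|^2=1-s^2$. Then
\[
\sum_j\zeta_jb_j(t)e^{\mathrm ij\vartheta}=W^mz(te^{\mathrm i\vartheta}/W).
\]
Bernstein's growth inequality states that
$|z(x)|\le\max_\pm|2x-1\pm2\sqrt{x(x-1)}|^k$ for complex $x$. At
$x=te^{\mathrm i\vartheta}/W$ its right side is
$|W|^{-k}\max_\pm|\sqrt te^{\mathrm i\vartheta/2}\pm\mathrm i\sqrt{1-t}|^{2k}
=|W|^{-k}(1+s)^k$. So the displayed sum has modulus at most
$(1-s^2)^{(m-k)/2}(1+s)^k\le e^{2k^2/m}e^{-ms^2/8}$. Its $i$th Fourier
coefficient therefore satisfies
$|\zeta_i|b_i(t)\le Ce^{2k^2/m}\{mt(1-t)\}^{-1/2}$. By Stirling's formula,
$b_i(t)\ge c\{mt(1-t)\}^{-1/2}$. \hfill$\Box$

\begin{lemma}\label{lem:apriori}
Let $H$ be moderate. For every sample,
\begin{itemize}
\item[(a)] $P_n(H/\hat f)\le C\int H$, and $P_n(1_J/\hat f)\le C|J|$ for every
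cell $J$;
\item[(b)] if $P_n(J)\le|J|H_J$ for all cells, then $\hat f\le CH$.
\end{itemize}
\end{lemma}

\noindent{\em Proof.}
By \eqref{kkt}, $P_n(\B H/\hat f)\le\int\B H$. Since $\B H\asymp H$, this is the
first claim in (a). For the second take $H=d(t,\cdot)^{-2}$ with $t\in J$.

Lemma~\ref{lem:basis}(a) and \eqref{geom} give
$\beta_{mi}(x)\le C\Delta(i/m)^{-1}d(i/m,x)^{-3}$. By (a), the observations with
$d(i/m,x)>M$ contribute at most
$CM^{-1}\Delta(i/m)^{-1}\int d(i/m,x)^{-2}dx\le C/M$ to
$P_n(\beta_{mi}/\hat f)$. Fix $M$ so that this is at most $1/2$. When
$\hat a_i>0$ the whole sum equals one, so the other observations contribute at
least $1/2$. Multiplying by $\hat a_ib_i(t)$ and summing over $i$ gives
\[
\hat f(t)\le2\int\sum_i\frac{\hat a_ib_i(x)}{\hat f(x)}\,\beta_{mi}(t)\,
1\{d(i/m,x)\le M\}\,dP_n(x)
\le\frac C{\Delta(t)}\int e^{-d(t,x)/(3M)}\,dP_n(x).
\]
Here we used that the ratios sum to one and that $d(t,x)\le Md(t,i/m)$. Bound
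the exponential by $C_qd(t,x)^{-q}$ and sum over the cells. The right side is
then at most $C\Delta(t)^{-1}\int d(t,x)^{-q}H(x)\,dx$, which is at most $CH(t)$
for large $q$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:each}(i)}

{\em Step 1: an envelope.} Put
\[
\tau=\frac{\log n}{n\Delta},\qquad G=f+\omega+\tau,\qquad
\epsilon=\frac{\omega+\tau}G,\qquad\rho=v+m^{-\gamma/2},\qquad A=N+5.
\]
Taylor's formula for $f$ and its derivatives, with \eqref{geom}, gives
\begin{equation}\label{osc}
\omega(s)+|f(s)-f(t)|\le C\omega(t)d(t,s)^\gamma .
\end{equation}
So $\omega$, $G$ and $\epsilon$ are moderate. Since $m\le n^{2-\eta}$,
\begin{equation}\label{tau}
\|\tau\|_1\le Cv^2\sqrt{\log n},\qquad
\|\tau\|_2^2\le Cm(\log n)^3/n^2\le Cv^2.
\end{equation}

Apply Bernstein's exponential inequality to the intervals whose endpoints are
$j/n$-quantiles of $P$, and enclose any other interval between two of them. This
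gives an event $\mathcal E$ of probability at least $1-n^{-10}$ on which
\[
|\nu(I)|\le C\big\{(P(I)\log n/n)^{1/2}+\log n/n\big\}
\quad\text{for all intervals }I.
\]
We work on $\mathcal E$. For $I\subset J$ the right side is at most
$C|J|(G_J\tau_J)^{1/2}$. Integration by parts yields, for all $\phi\in C^1$,
\begin{equation}\label{disc}
|\nu(\phi1_J)|\le C|J|(G_J\tau_J)^{1/2}\sup_J|\phi|_1 .
\end{equation}
In particular $P_n(J)\le C|J|G_J$, so Lemma~\ref{lem:apriori}(b) gives
$\hat f\le CG$.

\medskip\noindent
{\em Step 2: a comparison polynomial.} We start from the iterated Boolean sum
(see Gonska and Zhou, 1994). Let $a^0=\sum_{j=0}^r(\mathrm{Id}-\B)^jf$, so that
$f-\B a^0=(\mathrm{Id}-\B)^{r+1}f$. Fix $t$, and split $f$ into its Taylor
polynomial of degree $r$ at $t$ and a remainder. The operator $\mathrm{Id}-\B$
preserves the polynomials of degree at most $r$ and has norm at most $C/m$ on
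them. The remainder is bounded by the moderate function
$L\Delta(t)^\gamma d(t,\cdot)^\gamma$. By Lemma~\ref{lem:basis}(a),
\[
|f-\B a^0|\le C(m^{-r-1}+\Delta^\gamma)\le C\Delta^\gamma .
\]
The same lemma and \eqref{osc} give $|f-\B f|\le C\omega$, and hence
$|a^0-G|\le C\epsilon G$. Choose a constant $\epsilon_0>0$ such that
$a^0\ge G/2$ where $\epsilon\le\epsilon_0$. Let $a=a^0$ at these points and
$a=G$ elsewhere. Then $a\asymp G$ and $|a-a^0|\le CG\epsilon^A$. The nonrandom
polynomial $g=\B a$, which need not integrate to one, satisfies
\begin{equation}\label{approx}
g\asymp G,\qquad|g-f|\le C(\Delta^\gamma+G\epsilon^A).
\end{equation}

Put $u=g-\hat f$ and $\bar u_J=(|J|^{-1}\int_Ju^2)^{1/2}$.
Lemma~\ref{lem:basis}(b) gives $|u|_j\le C_jG$ for every $j$. On the unit
interval, Sobolev embedding and interpolation give
$\|\phi\|_{C^q}\le C\|\phi\|_2^{1-\theta'}\|\phi\|_{C^j}^{\theta'}$ for
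$0<\theta'<1$ and $j\ge(q+1)/\theta'$. After rescaling,
\begin{equation}\label{interp}
\sup_J|u|_q\le C_{q,\theta'}\,\bar u_J^{\,1-\theta'}G_J^{\theta'} .
\end{equation}

\medskip\noindent
{\em Step 3: the weight.} We construct a smooth function $\sigma$ that
represents the size of the error. Define
\[
y(s,t)=\Big\{\frac1{\epsilon(s)^2}+\frac{(t-s)^2}{\Delta(s)^2}\Big\}^{-1/2},
\quad
\sigma(t)=\rho+\int_0^1G(s)y(s,t)^A\frac{ds}{\Delta(s)},\quad
\kappa=\min\Big(1,\frac\sigma G\Big).
\]
Since $1/y\asymp1/\epsilon(s)+d(s,t)$, the function $y$ is moderate in each
variable. So $\sigma$ and $\kappa$ are moderate.

We have $y^A\le C\epsilon(s)^Nd(s,t)^{-5}$. By \eqref{geom}, the kernel
$d(s,t)^{-5}/\Delta(s)$ is at most $d(t,s)^{-2}/\Delta(t)$. Its integrals in $s$
and in $t$ are thus both bounded, so it defines a bounded operator on $L_p$.
Also $G\epsilon^N\le2^N\{\omega^N(f+\omega)^{1-N}+\tau\}$. By \eqref{tau},
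\begin{equation}\label{sigmanorm}
\|\sigma\|_p\le C(\rho+Z_p).
\end{equation}

Restricting the integral to one cell shows that $G(s)y(s,t)^A\le C\sigma(t)$ for
all $s,t$. Since $G$ is moderate, $G(t)\le CG(s)y(s,t)^{-C_1}$ for some $C_1>0$.
With $\theta=1/\{2(A+C_1)\}$ it follows that $y(s,t)\le C\kappa(t)^{2\theta}$.
Taking $s=t$ in these bounds, and using \eqref{approx} and
$\Delta^\gamma\le\min(G,\sigma)=\kappa G$, we obtain
\begin{equation}\label{small}
\epsilon\le C\kappa^{2\theta},\qquad
\Delta^\gamma+|g-f|\le C\kappa G\le C\sigma .
\end{equation}
Next, $|\partial_t^jy^A|\le C_j\Delta(s)^{-j}y^{A+j}$ and
$\Delta(t)\le C\Delta(s)y^{-1/2}$. Hence
$\Delta^j|\sigma^{(j)}|\le C_j\kappa^{j\theta}\sigma$. Put
\[
V=\sigma^{p-2}\le\rho^{p-2},\qquad w=gV.
\]
The chain rule gives $\Delta^j|V^{(j)}|\le C_j\kappa^{j\theta}V$.

Expand $V$ at $t$ to degree $\lceil1/\theta\rceil$. The remainder at $x$ is at
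most $C(\kappa V)(t)d(t,x)^C$. By \eqref{small}, $g(x)$ differs from the Taylor
polynomial of $f$ at $t$ by at most $C(\kappa G)(t)d(t,x)^C$. Multiply the two
expansions and use $\omega\le C\kappa^\theta G$. With
$q=r+\lceil1/\theta\rceil$ this gives
\begin{equation}\label{taylor}
\Big|w(x)-w(t)-\sum_{j=1}^qw_j(t)\Big(\frac{x-t}{\Delta(t)}\Big)^j\Big|
\le C(\kappa GV)(t)\,d(t,x)^C,\qquad|w_j|\le C\kappa^\theta GV.
\end{equation}
Our test function is $\phi=\B\{w(a-\hat a)\}/g$. Insert \eqref{taylor} with
$x=i/m$, and apply Lemma~\ref{lem:basis}(c) to the polynomial terms. For the
remainder, parts (b) and (c) of that lemma, with an even exponent, give
$\sum_i(a_i+\hat a_i)b_i(t)d(t,i/m)^C\le CG(t)$. The result is
\begin{equation}\label{comm}
|\phi-Vu|\le CV(\kappa^\theta|u|_q+\sigma).
\end{equation}

\medskip\noindent
{\em Step 4: a weighted likelihood inequality.} For any
$\zeta\in\mathbb R^{m+1}$ and $\varphi=\B\zeta/g$, the definition of $\lambda_i$
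and the identity $g/\hat f=1+u/\hat f$ give
\begin{equation}\label{ident}
\sum_i\zeta_i\lambda_i+P_n(\varphi u/\hat f)=-\nu\varphi+\int\varphi(g-f).
\end{equation}
Take $\zeta=w(a-\hat a)$, so that $\varphi=\phi$. By \eqref{kkt} the first sum
equals $S=\sum_iw(i/m)a_i\lambda_i\ge0$. Define
\[
X=\int Vu^2,\quad Y=\int V\sigma^2=\|\sigma\|_p^p,\quad
Q=P_n\frac{Vu^2}{\hat f},\quad
T=\sum_J|J|V_J\kappa_J^\theta\sup_J|u|_q^2 .
\]
By \eqref{comm}, Lemma~\ref{lem:apriori}(a) and the Cauchy--Schwarz inequality,
\[
|P_n(\phi u/\hat f)-Q|\le C\{T+(QY)^{1/2}\},\qquad
\int\phi^2/V\le C(X+T+Y).
\]
Together with \eqref{small} and \eqref{ident}, these bounds imply
\begin{equation}\label{basic}
S+Q\le|\nu\phi|+C\big[T+(QY)^{1/2}+\{Y(X+T+Y)\}^{1/2}\big].
\end{equation}
Since $G=f+\epsilon G$ and $\tau\le\epsilon G$, \eqref{disc} gives
\[
G_J\int_Ju^2\le CP_n(u^21_J)+C|J|G_J\epsilon_J^{1/2}\sup_J|u|_1^2 .
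\]
Multiply by $V_J/G_J$, sum over $J$, and use $\hat f\le CG$ and \eqref{small}.
This proves the first of the inequalities
\begin{equation}\label{absorb}
X\le C(Q+T),\qquad T\le CX^{1-\theta/2}Y^{\theta/2}.
\end{equation}
For the second, \eqref{interp} with $\theta'=\theta/2$ gives
$\kappa_J^\theta\sup_J|u|_q^2\le C\bar u_J^{\,2-\theta}\sigma_J^\theta$, and
H\"older's inequality applies.

\medskip\noindent
{\em Step 5: the stochastic term.} Let $k=\lceil5\sqrt{m\log n}\,\rceil$. Let
$\chi$ be the norm of $\nu$ on the nonrandom subspace
$\{z/g:z\text{ a polynomial of degree}\le k\}$ of $L_2(P)$. Expansion in an
orthonormal basis gives $\E\chi^2\le(k+1)/n\le Cv^2$. So $\xi=1+\chi/\rho$
satisfies $\E\xi^2\le C$.

We have $1/n\le G\le Cn^2$ and $\hat a_i\le m+1$. Hence the coefficients of
$g\phi$ are at most $C\rho^{p-2}n^4$ in absolute value. By
Lemma~\ref{lem:basis}(d), $\phi$ is uniformly within
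$C\rho^{p-2}/n\le C\rho^p\le CY$ of an element of the subspace. Moreover,
\[
P\phi^2\le L\rho^{p-2}\int\phi^2/V\le C\rho^{-2}Y(X+T+Y).
\]
As $\rho\le C$, it follows that
\[
|\nu\phi|\le\chi\{(P\phi^2)^{1/2}+CY\}+CY\le C\xi\{Y(X+T+Y)\}^{1/2}.
\]
Substitute this in \eqref{basic} and add the bound for $X$ from \eqref{absorb}.
By the bound for $T$ and Young's inequality, the right side is at most
$(Q+X)/2+C\xi^2Y$. Therefore
\begin{equation}\label{energy}
S+Q+X\le C\xi^2Y\qquad\text{on }\mathcal E .
\end{equation}
H\"older's inequality gives $\|u\|_p^p\le X^{p/2}Y^{1-p/2}\le C\xi^pY$. With
\eqref{small}, we get $\|\hat f-f\|_p\le C\xi\|\sigma\|_p$ on $\mathcal E$.
Outside $\mathcal E$ we use $\|\hat f-f\|_p^2\le m+1+L$. Now \eqref{sigmanorm}
proves (i).

\subsection{Proof of Theorem \ref{thm:each}(ii)}

We show that $\hat f$ reproduces the empirical means of about $\sqrt{m\log n}$
test functions. Use the preceding construction with $p=2$, so that $V=1$ and
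$w=g$. For large $n$ we have $v\le n^{-\eta/5}$. The hypothesis and
\eqref{sigmanorm} then give $m\ge n^c$ and $Y\le Cv^{5/3}$.

Since $f\le L$ and $\int f=1$, H\"older continuity provides an interval
$I\subset[c,1-c]$ of length $c$ on which $f\ge1/2$. On it $g\asymp G\asymp1$.
Choose $0\le\psi\le1$ with Lipschitz constant at most $C$, equal to zero outside
$I$ and to one on the middle third of $I$. Then $\psi\le C\min(1,G^2)$. For
$\zeta\in\mathbb R^{m+1}$ put $\phi_\zeta=\B(\psi\zeta)/g$. By
Lemma~\ref{lem:basis}(a) and (b),
\begin{equation}\label{test}
|\phi_\zeta/g|_1\le C\min(1,G^{-2})\|\zeta\|_\infty,\qquad
|\phi_\zeta-\psi\,\B\zeta/g|\le Cm^{-1/4}\|\zeta\|_\infty .
\end{equation}
For the second bound we used
$|\B(\psi\zeta)-\psi\B\zeta|\le C\min(m^{-1/2},G^2)\|\zeta\|_\infty$.

Insert $u/\hat f=u/g+u^2/(g\hat f)$ in \eqref{ident}, applied to $\psi\zeta$.
This gives
\[
\int\phi_\zeta(\hat f-f)-\nu\phi_\zeta
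=\sum_i\psi(i/m)\zeta_i\lambda_i
+P_n\Big(\frac{\phi_\zeta}g\frac{u^2}{\hat f}\Big)
+\int\frac{\phi_\zeta}g\,u(f-g)+\nu\Big(\frac{\phi_\zeta}g\,u\Big).
\]
Let $\|\zeta\|_\infty=1$. The first three terms are bounded in absolute value by
$CS$, $CQ$ and $C(XY)^{1/2}$. By \eqref{disc}, \eqref{test} and \eqref{interp}
with $\theta'=1/5$, the fourth is bounded by
\[
C\sum_J|J|\tau_J^{1/2}\bar u_J^{\,4/5}\le C\|\tau\|_1^{1/2}X^{2/5}.
\]
By \eqref{tau} and \eqref{energy}, the total is at most
$C\xi^2v^{5/3}(\log n)^{1/4}$. So on $\mathcal E$, simultaneously for all
$\zeta$,
\begin{equation}\label{linear}
\Big|\int\phi_\zeta(\hat f-f)-\nu\phi_\zeta\Big|
\le C\xi^2v^{3/2}\|\zeta\|_\infty .
\end{equation}

Now let $k=\lfloor c_1\sqrt{m\log n}\rfloor$, where $c_1>0$ is so small that
$n^{2c_1^2}(m^{-1/4}+v^{1/2})\to0$ uniformly. For large $n$ we have
$k\le\min(m/2,n)$. Suppose $\B\zeta$ has degree at most $k$ and
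$\|\B\zeta\|_\infty\le1$. Then Lemma~\ref{lem:basis}(e) and \eqref{test} give,
uniformly,
\begin{equation}\label{adm}
v^{3/2}\|\zeta\|_\infty=o(v),\qquad\phi_\zeta=\psi\,\B\zeta/g+o(1),\qquad
\|\phi_\zeta\|_\infty\le C.
\end{equation}

Let $\Phi(\vartheta)=\sin^2(k\vartheta/2)/\{k\sin(\vartheta/2)\}^2$ be the
normalized Fej\'er kernel. Its $k$ translates by multiples of $2\pi/k$ sum to
one. For $t=\sin^2(\vartheta/2)$ and $0<j<k/2$, put
\[
z_j(t)=\Phi(\vartheta-2\pi j/k)+\Phi(\vartheta+2\pi j/k).
\]
These are nonnegative polynomials of degree less than $k$, with
$\sum_jz_j\le1$ and $\int z_j\le C/k$. Also $z_j\ge1/2$ on the interval
$|\vartheta-2\pi j/k|\le1/k$. Keep only those $j$ for which $\psi=1$ on this
interval. There are at least $ck$ of them. Let $\phi_j$ be the function
$\phi_\zeta$ with $\B\zeta=z_j$.

By \eqref{adm}, $\phi_j$ is bounded, $P\phi_j=o(1)$, and $\phi_j\ge c$ on a set
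of probability at least $c/k$. Its variance $s_j^2$ is therefore at least
$c/k\ge c/n$. It follows that
$\E(\nu\phi_j)^4\le3s_j^4/n^2+Cs_j^2/n^3\le Cs_j^4/n^2$. H\"older's inequality
then gives $\E|\nu\phi_j|\ge cs_j/\sqrt n\ge c(kn)^{-1/2}$.

The random function $\sum_j\operatorname{sign}(\nu\phi_j)\phi_j$ is again a
$\phi_\zeta$ to which \eqref{adm} applies. Using it in \eqref{linear}, we obtain
\[
cv\le\E\sum_j|\nu\phi_j|\le C\,\E\|\hat f-f\|_1+o(v)+Cn^{-10}.
\]
This proves (ii).

\subsection{Proof of Theorem \ref{thm:main}}

{\em Upper bound.} Since $\Hol(\gamma,L)\subset\Hol(\gamma_p,L)$, we may assume
$\gamma\le2+1/p$. Put $h=m^{-1/2}$. By Theorem~\ref{thm:each}(i) it suffices to
prove
\begin{equation}\label{Zbound}
Z_p\le Ch^\gamma\qquad\text{for }N=6,\ \gamma\le2+1/p.
\end{equation}
The argument is of the kind used for Glaeser inequalities (see Ghisi and
Gobbino, 2013). Let $U_M=\{f\le M\omega\}$. Then
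$\omega^6(f+\omega)^{-5}\le32\sum_{j\ge0}2^{-5j}\omega1_{U_{2^j}}$. So it is
enough to show that
\[
\|\omega1_{U_M}\|_p\le CM^4h^\gamma\qquad\text{for all }M\ge1.
\]
This is clear for $\gamma\le1$, where $\omega=\Delta^\gamma$. Let $\gamma>1$.

Where $\min(t,1-t)<4M^2/m$ we have $\omega\le C\Delta\le CM/m$. These points
contribute at most $CM^3h^{2+2/p}$. At every other point,
$t\pm2M\Delta(t)\in[0,1]$. Write $f_2=|f''|$ if $r=2$, and $f_2=0$ if $r=1$.
Since $f(t\pm2M\Delta)\ge0$,
\[
2M\Delta|f'|\le f+2M^2\Delta^2f_2+L(2M\Delta)^\gamma .
\]
On $U_M$ we have $f\le M(\Delta|f'|+\Delta^2f_2+\Delta^\gamma)$. Hence
\[
|f'|\le CM^2(hf_2+h^{\gamma-1}),\qquad\omega\le CM^2(h^2f_2+h^\gamma).
\]
This settles the case $r=1$, and for $r=2$ the points with $|f''|\le h^\alpha$.
At the remaining points, because $\alpha p\le1$,
\[
|f'|\le h'|f''|\ \text{ with }h'=CM^2h,\qquad
\omega^p\le CM^{2p}h^{\gamma p-1}|f''|^{1/\alpha}.
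\]
It remains to show that
\begin{equation}\label{cover}
\int_{\{|f'|\le h'|f''|\}}|f''|^{1/\alpha}\le Ch'.
\end{equation}

For $f''(t)\ne0$ let $\varrho_t=\{|f''(t)|/(2L)\}^{1/\alpha}\le1$ and
$I_t=[t-\varrho_t,t+\varrho_t]\cap[0,1]$. On $I_t$ the ratio $f''/f''(t)$ lies
in $[1/2,3/2]$. So the set $\{|f'|\le h'|f''|\}\cap I_t$ has measure at most
$6h'$, and contributes at most $Ch'\varrho_t$ to the integral. By Vitali's
covering lemma, countably many $I_t$ cover $\{f''\ne0\}$ while the concentric
intervals of radii $\varrho_t/5$ are disjoint. The radii of these intervals have
a bounded sum. This proves \eqref{cover}, and hence \eqref{Zbound}.

\medskip\noindent
{\em Lower bound.} Suppose first that $v\ge m^{-\gamma_p/2}$. We have
$\gamma_2\ge5\gamma_p/6$, so $m^{-\gamma_2/2}\le v^{5/6}$. By \eqref{Zbound},
Theorem~\ref{thm:each}(ii) applies with smoothness $\gamma_2$. It gives
$R_p(f,m)\ge cv$ for every $f$ in the class. It now suffices to find, for each
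$m$, a density in the class at $L_p$ distance at least $cm^{-\gamma_p/2}$ from
$\mathscr D_m$.

Use the variable $x=\log\{t/(1-t)\}$, and mark functions of $x$ by a star. For
$g\in\mathscr D_m$, the function $(1+e^x)^mg^*(x)$ is a nonnegative combination
of exponentials, so it is log-convex. The second derivative of $\log(1+e^x)$ is
at most $1/4$. Therefore
\begin{equation}\label{three}
g^*(x+h)^2\le2g^*(x)g^*(x+2h),\qquad0<h\le m^{-1/2}.
\end{equation}
Suppose that, for some $\mu>0$ and a constant $M\ge1$,
\begin{equation}\label{dip}
f^*(x)\le\mu/(16M),\qquad f^*(x+h)\ge\mu,\qquad f^*(x+2h)\le M\mu .
\end{equation}
Then $|g^*-f^*|\ge\mu/(16M)$ at one of these three points. Otherwise the left
side of \eqref{three} would exceed $(15\mu/16)^2$, while the right side would be
at most $\mu^2/2$. If \eqref{dip} holds for all $x$ in a subset $E$ of a fixed
bounded interval, integration gives
\begin{equation}\label{dist}
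\inf_{g\in\mathscr D_m}\|g-f\|_p\ge c\mu|E|^{1/p}.
\end{equation}

Let $\gamma\le2+1/p$ and $h=m^{-1/2}$. Fix a smooth function $0\le\psi\le1$ with
compact support in $(0,1)$, equal to one where $|x|\le3$. Put
\[
f=\psi h^\gamma\sin^2\{\pi x/(2h)\}+c_h(1-\psi),
\]
where $c_h\ge0$ makes $f$ a density. The numbers $c_h$ are bounded, and
$\|f^{(j)}\|_\infty\le C_j(1+h^{\gamma-j})$ for all $j$. More precisely, the
first summand has $j$th derivative at most $C_jh^{\gamma-j}$. The increments of
its $r$th derivative are thus at most
$C\min(h^\alpha,h^{\alpha-1}|s-t|)\le C|s-t|^\alpha$. So
$f\in\Hol(\gamma,L_0(\gamma))$. Condition \eqref{dip} holds with
$\mu=h^\gamma/2$ and $M=2$ on
$E=\{x\in[0,1]:\sin^2(\pi x/(2h))\le1/64\}$, and $|E|\ge c$. The distance in
\eqref{dist} is at least $cm^{-\gamma/2}$.

Next let $f$ be a fixed smooth density with an interior zero of order $\ell$, at
$x=x_0$. Take $h=c_0m^{-1/2}$, with $c_0\le1$ so small that
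$f^*(x)\asymp|x-x_0|^\ell$ for $|x-x_0|\le3c_0$. Then \eqref{dip} holds with
$\mu\asymp h^\ell$ on $E=[x_0,x_0+ch]$, for a small enough $c$. Hence
\begin{equation}\label{onezero}
\inf_{g\in\mathscr D_m}\|g-f\|_p\ge cm^{-(\ell+1/p)/2}.
\end{equation}
For $\gamma>2+1/p$ apply this to $12(t-1/2)^2\in\Hol(\gamma,24)$. This finishes
the proof of Theorem~\ref{thm:main}.

\subsection{Proofs of Corollaries \ref{cor:flat} and \ref{cor:zero}}

If $\gamma\le1$, then $Z_p\le m^{-\gamma/2}$. If $\gamma>1$, condition
\eqref{flat} and the bound $\Delta\le(f+\omega)^{1/\gamma}$ give
$\omega\le C\Delta(f+\omega)^{1-1/\gamma}$. With $N=\gamma$ we get
$Z_p\le Cm^{-\gamma/2}$ for all $p\in[1,2]$. Corollary~\ref{cor:flat} now
follows from the two parts of Theorem~\ref{thm:each}.

For Corollary~\ref{cor:zero}, take $\gamma=N$ equal to the largest order of a
zero plus two, and put $h=m^{-1/2}$. Near a zero $t_0$ of order $\ell'$, write
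$s=h+|t-t_0|$. Then $\omega\le Chs^{\ell'-1}$ and $\omega/(f+\omega)\le Ch/s$.
The function whose norm defines $Z_p$ is therefore at most $Ch^Ns^{\ell'-N}$
there, with $L_p$ norm at most $Ch^{\ell'+1/p}$. Away from the zeros it is at
most $Ch^N$. Thus $Z_p\le Ch^{\ell+1/p}$, and Theorem~\ref{thm:each}(i) gives
the upper bound.

If $v\le h^{\ell+1/p}$, the lower bound is \eqref{onezero}. Otherwise
$h^{\ell+1}\le v$. Since $\ell\ge2$, we then have
$m^{-\gamma/2}+Z_2\le Ch^{\ell+1/2}\le Cv^{5/6}$, and
Theorem~\ref{thm:each}(ii) gives the lower bound.

\end{document}
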